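\documentclass[11pt, a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Equally spaced agents with a flaw]{The Hegselmann-Krause dynamics for equally spaced agents with a flaw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Opinions placed at all integer multiples of $d\in(0,1]$ form a fixed point of the Hegselmann-Krause dynamics with confidence bound $1$. We ask how many consecutive agents must be moved in order to upset it. Provided the distance $\eta$ from $1/d$ to the nearest multiple of $1/2$ is bounded away from zero, the answer has order $1/\sqrt d$, the square root of the number of neighbours of an agent. If $m\le c\sqrt{\eta/d}$ consecutive agents are moved in any order-preserving way, then the configuration stays connected forever, only $O(m^2)$ agents ever change their neighbours, and no neighbourhood differs from the original one by more than $2m+2$ agents. For a class of such flaws, which includes a single agent adopting the opinion of another, we determine the outcome exactly: clusters of sizes $2,2,3,3,\dots,m,m,\dots,3,3,2,2$ appear. On the other hand, for every $d$, if $m\ge C/\sqrt d$ consecutive agents adopt the opinion of the rightmost among them, then within $O(\log(1/d))$ steps some neighbourhood has changed by a fixed fraction of its size.
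\end{abstract}

\maketitle

\section{Introduction}

In the Hegselmann-Krause (HK) model \cite{HK}, agent $i$ holds an opinion $x_t(i)\in\mathbb R$ at each time $t=0,1,2,\dots$. With the confidence bound normalised to $1$, the update rule is
\begin{equation}\label{eq:update}
x_{t+1}(i)=\frac1{|\mathcal N_t(i)|}\sum_{j\in\mathcal N_t(i)}x_t(j),\qquad \mathcal N_t(i)=\{j:|x_t(j)-x_t(i)|\le1\}.
\end{equation}
The rule preserves the order of opinions, so we take $x_t(i)$ to be non-decreasing in $i$. Joining each agent to its neighbours gives the \emph{receptivity graph}. A \emph{cluster} consists of all the agents holding a given opinion.

Finitely many agents always come to rest, in polynomial time, in clusters more than $1$ apart \cite{BBCN}. Hegarty and Wedin \cite{HW} showed how this happens for equally spaced opinions with spacing $d=1$, and for a range of $d$ slightly above $0.8$. The configuration, whether finite or half-infinite, unravels from its ends and sheds clusters at regular intervals. For small $d$ they found similar behaviour in simulations, and they singled out the limit $d\to0$ as the main thing to be understood.

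In their work it is always an end that sets the agents in motion. What does it take to upset equally spaced agents \emph{from the inside}? To isolate this question we remove the ends, index the agents by $\Z$ and start from $x(i)=id$. As noted in \cite{BHT} for $d=1/2$, this is a fixed point of (\ref{eq:update}). The neighbours of $i$ are the agents in $[i-k,i+k]$, where $k=\lfloor 1/d\rfloor$.

By a \emph{flaw of size $m\ge1$} we mean a non-decreasing initial configuration with $x_0(i)=id$ for all $i\notin\{1,\dots,m\}$. We call agent $i$ \emph{regular} at time $t$ if $\mathcal N_t(i)=[i-k,i+k]$, and we measure the damage at time $t$ by
\[
\Delta_t=\max_i\big|\mathcal N_t(i)\,\triangle\,[i-k,i+k]\big|.
\]

Two known facts bear on the question. A perturbation too slight to alter the graph is simply averaged out; compare the analysis on the circle in \cite{HMW}. This covers displacements of order $d$ at most. In the other direction, a uniform continuum of agents is linearly unstable, as shown for a continuous-time version of the model by Garnier, Papanicolaou and Yang \cite{GPY}; see also \cite{BS} for fronts in a related model. The discrete model can be compared with the continuum over bounded times \cite{BHT,W}, but this says nothing about the eventual fate of a flaw whose width tends to zero with $d$. We know of no earlier result on that question.

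The most unstable waves more than double at each step, so one might expect a flaw of bounded size to suffice. In fact the critical size is typically of order $1/\sqrt d$. Let $\eta=\eta(d)$ be the distance from $1/d$ to $\frac12\Z$.

\begin{theorem}\label{thm:small}
There is an absolute constant $c>0$ such that the following holds for every $d\in(0,1]$ and every flaw of size $m\le c\sqrt{\eta/d}$.
\par (i) At all times the receptivity graph is connected and $\Delta_t\le 2m+2$. At most $(4m+3)(m+1)$ agents are ever irregular.
\par (ii) Suppose also that $m\ge2$, $x_0(m)=md$, and $x_0(i)\in\{(i+1)d,\dots,md\}$ for $1\le i<m$. Then from some time onwards the graph is constant and exactly $4m-6$ clusters have more than one member. From left to right, their sizes are
\[
2,\,2,\,3,\,3,\,\dots,\,m-1,\,m-1,\,m,\,m,\,m-1,\,m-1,\,\dots,\,3,\,3,\,2,\,2.
\]
\end{theorem}

Part (ii) applies, after relabelling, when a single agent jumps from $d$ to $md$. It also applies to the flaw $\mathcal F_{m,d}$ in which agents $1,\dots,m$ all hold the opinion $md$. The latter shows that the exponent $1/2$ cannot be improved.

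\begin{theorem}\label{thm:large}
There are absolute constants $C,c'>0$ such that, if $d\in(0,1]$, $m\ge C/\sqrt d$ and we start from $\mathcal F_{m,d}$, then at some time $t\le C\log(1/d)$ we have
\[
\Delta_t\ge c'/d\qquad\text{and}\qquad\max_i|x_t(i)-id|\ge c'.
\]
\end{theorem}

Thus, for $\eta$ bounded below, the worst possible damage jumps from $O(\sqrt k)$ to at least a constant times $k$ while $m$ changes only by a constant factor. We do not prove that a large flaw disconnects the graph.

\begin{rem}\label{rem:eta}
Theorem \ref{thm:small} needs some arithmetic condition on $d$. Write $1/d=k+\theta$ and start from $\mathcal F_{m,d}$ with $m<k$. In the first step, each agent $i$ with $m-k<i<0$ moves to the right by $dm(m-1)/(4k+2)$, while agent $i-k$ stays put. So $k-m-1$ edges disappear as soon as $m(m-1)>(4k+2)\theta$. When $1/d$ is an integer, this happens already for $m=2$.
\end{rem}

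Section 2 contains the proof of Theorem \ref{thm:small}. Its main point is that the dynamics respects two periodic families of barriers with slightly different periods, and the flaw is trapped between them. In Section 3 we turn to large flaws, prove Theorem \ref{thm:large} and pose some questions. Throughout, $f\ll g$ and $f=O(g)$ mean that $|f|$ is at most a constant times $g$. The constant is absolute unless a subscript says otherwise.

\section{Proof of Theorem \ref{thm:small}}

Put $X_t=x_t/d$, so that the spacing is $1$ and the confidence bound is $K=1/d$. Let $w=2k+1$. The hypothesis implies $\eta>0$, and by taking $c$ small we may assume $k\ge100m^2$.

We compare $X_t$ with a simpler system, the \emph{skeleton}, in which agents average the \emph{indices} of their neighbours. Set $Y_0=X_0$ and
\begin{equation}\label{eq:skel}
[l_t(i),r_t(i)]=\{j:|Y_t(j)-Y_t(i)|\le K\},\qquad Y_{t+1}(i)=\tfrac12\big(l_t(i)+r_t(i)\big).
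\end{equation}
The functions $Y_t,l_t,r_t$ are non-decreasing, and $Y_t$ takes values in $\frac12\Z$ for $t\ge1$. In this section, ``regular'' and the symbol $\sim$ for adjacency refer to the skeleton.

As an illustration, take $m=2$, $X_0(1)=X_0(2)=2$ and $K<k+\frac12$. Agent $1$ has gained the neighbour $k+2$ and lost the neighbour $1-k$, so
\[
Y_1(1-k)=\tfrac12-k,\qquad Y_1(1)=2,\qquad Y_1(k+2)=k+\tfrac32 .
\]
Now $k+2$ loses sight of $2k+2$, which gives $Y_2(k+2)=k+1$ and $Y_2(2k+2)=2k+\frac52$. After that nothing moves, and we are left with the clusters $\{1,2\}$ and $\{k+1,k+2\}$. The disturbance has travelled in jumps of length about $k$, without touching the agents in between, and has then stopped. The general proof has two steps.

\medskip
\noindent{\sc Step 1:} Show that in the skeleton every flaw stays within $O(m)$ short intervals of agents.

\smallskip
\noindent{\sc Step 2:} Show that $X_t-Y_t$ never varies by more than $O(m^2/k)$ over a stretch of $2k$ agents. Once this is less than $\eta$, the two systems have the same graph.
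\medskip

The first family of barriers has period $w$.

\begin{lemma}\label{lem:barrier}
Let $b\in\Z$. Suppose that at $t=0$ we have $Y_t(i)\le i$ for all $i\equiv b$ and $Y_t(i)\ge i$ for all $i\equiv b+k+1 \pmod w$. Then this holds for all $t$. Moreover, $i\sim i-k$ and $i\not\sim i+k+1$ at all times, for every $i\equiv b$.
\end{lemma}

\begin{proof}
Assume the inequalities at time $t$ and let $i\equiv b$. Both $i-k$ and $i+k+1$ lie in the second class, so $Y_t(i)-Y_t(i-k)\le k\le K$ and $Y_t(i+k+1)-Y_t(i)\ge k+1>K$. This gives the last assertion. It follows that $l_t(i)\le i-k$ and $r_t(i)\le i+k$, and that $l_t(j)\ge j-k$ and $r_t(j)\ge j+k$ for all $j$ in the second class. Now apply (\ref{eq:skel}).
\end{proof}

For $\nu\in\Z$ define the \emph{column}
\[
I_\nu=\Z\cap\left[\tfrac{\nu w+1}{2},\ \tfrac{\nu w+1}{2}+m\right],\qquad\text{and put}\qquad \Omega=\bigcup_{|\nu|\le 2m+1}I_\nu .
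\]
Thus $I_0=[1,m]$, $I_1=[k+1,k+m+1]$ and $I_{\nu+2}=I_\nu+w$. Let $D_t(i)=r_t(i)-l_t(i)-2k$ be the surplus of neighbours of agent $i$.

\begin{proposition}\label{prop:skel}
(i) Every agent outside $\Omega$ is regular at all times. For all $i$ and $t$,
\begin{equation}\label{eq:near}
|Y_t(i)-i|,\quad |l_t(i)-(i-k)|,\quad |r_t(i)-(i+k)|\ \le\ m+1 .
\end{equation}
(ii) If $i\in I_\nu$ with $\nu$ even, then $\sum_{t\in U}|D_t(i)|\ll m+|U|$ for every interval $U$ of times.
\end{proposition}

\begin{proof}
(i) Suppose $i$ lies in no column. Then the classes of $i$, $i+k$ and $i+k+1$ modulo $w$ all miss $[1,m]$, so Lemma \ref{lem:barrier} applies both with $b=i$ and with $b=i+k$. Hence $i$ is always regular and $Y_t(i)=i$. A column has at most $m+1$ members, so (\ref{eq:near}) follows by monotonicity.

The second family of barriers has period $p$, where $p\in\{k,k+1\}$ is the integer nearest to $K$. Suppose that all agents in some class modulo $p$ are regular at time $t$, and let $i$ be one of them. If $p=k$, then $i\mp k$ is a neighbour of $i$ but not of $i\pm1$. If $p=k+1$, then $i\pm(k+1)$ is a neighbour of $i\pm1$ but not of $i$. In both cases the neighbourhoods of $i\pm1$ differ from that of $i$, and so
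\[
Y_{t+1}(i-1)\le i-\tfrac12,\qquad Y_{t+1}(i)=i,\qquad Y_{t+1}(i+1)\ge i+\tfrac12
\]
throughout the class. As $0<|K-p|<\frac12$, the whole class is regular at time $t+1$ as well. Every class missing $[0,m+1]$ is regular at time $0$, and hence forever.

Since $w/2=p\pm\frac12$, each of the columns $I_{\pm(2m+2)}$ is congruent modulo $p$ to $[m+2,2m+1]$ or to $[-m,-1]$. These two columns are therefore always regular. Finally, if all agents within $k+1$ of $i$ are regular at time $t$, then $i$ is regular at time $t+1$. By induction on $t$, all columns beyond these two are always regular too.

(ii) Write $i=o+j$, where $o=\nu w/2$ is a multiple of $w$ and $1\le j\le m$. Reflecting the flaw if necessary, we may assume $X_0(j)\ge j$. Let $j'\le m$ be maximal such that $X_0(h)\ge h$ for all $h\in[j,j']$. Then $X_0(j'+1)\le j'+1$. Lemma \ref{lem:barrier} applies with $b=j'+1$, and with $b=h+k$ for each $h\in[j,j']$. In particular $o+j\le Y_t(i)\le o+j'+1$.

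Given $t$, we can thus choose an integer $a\in o+[j,j']$ with $a\le Y_t(i)\le a+1$. The lemma gives $Y_t(a+k)\le a+k$ and $Y_t(a-k-1)\le a-k-1$, whence $r_t(i)\ge a+k$ and $l_t(i)\ge a-k$. So $D_t(i)$ is the difference of the non-negative numbers $r_t(i)-a-k$ and $l_t(i)-a+k$, and
\[
|D_t(i)|\le r_t(i)+l_t(i)-2a\le2\big(Y_{t+1}(i)-Y_t(i)\big)+2 .
\]
Sum over $t\in U$ and use (\ref{eq:near}).
\end{proof}

For Step 2 we need estimates for the unperturbed averaging operator $Af(i)=w^{-1}\sum_{|j-i|\le k}f(j)$ which are uniform in $k$. Let $H_s$ be the convolution kernel of $A^s$, and write $\nabla_hf(x)=f(x+h)-f(x)$.

\begin{lemma}\label{lem:heat}
If $s\ge5$, $1\le j\le3$ and $|h_1|,\dots,|h_j|\le2k$, then
\begin{equation}\label{eq:heat}
\nabla_{h_1}\cdots\nabla_{h_j}H_s(x)\ll |h_1\cdots h_j|\,k^{-j-1}\big(s+x^2/k^2\big)^{-(j+1)/2}.
\end{equation}
Moreover, $\sum_{s\ge1}|\nabla_hH_s(x)|\ll1/k$ for all $x$ and all $|h|\le 2k$.
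\end{lemma}

\begin{proof}
The left side of (\ref{eq:heat}) equals
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\phi(\omega)^s e^{\mathrm ix\omega}\prod_{n=1}^j(e^{\mathrm ih_n\omega}-1)\,d\omega,\qquad\phi(\omega)=\frac{\sin(w\omega/2)}{w\sin(\omega/2)} .
\]
By periodicity we may shift the contour to $\omega=(\alpha+\mathrm i\beta)/k$, where $|\alpha|\le\pi k$, $\beta=\pm s^{-1/2}$ and $x\beta\ge0$. For some absolute $c_0>0$ we have $\phi(\alpha/k)^2\le\psi:=(1+c_0\alpha^2)^{-1}$. This follows from Taylor's formula for $|\alpha|\le2$, and from $|\phi(\alpha/k)|\le\pi/(2|\alpha|)$ otherwise. Put $a=w\sin(\alpha/2k)$ and $b=w\sinh(\beta/2k)$, so that $\alpha\ll|a|$ and $b\ll|\beta|$. Then
\[
|\phi(\omega)|^2=\frac{a^2\phi(\alpha/k)^2+\sinh^2(w\beta/2k)}{a^2+b^2}
\le\big(1+O(\beta^2)\big)\frac{a^2\psi+b^2}{a^2+b^2}\le\big(1+O(\beta^2)\big)\psi ,
\]
where the last step uses $1-\psi=c_0\alpha^2\psi$. Hence $|\phi(\omega)|^s\ll(1+s\alpha^2)^{-5/2}$. Also $e^{\mathrm ih\omega}-1\ll|h|(|\alpha|+s^{-1/2})/k$. The integral is therefore
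\[
\ll|h_1\cdots h_j|\,(k\sqrt s)^{-j-1}e^{-|x|/(k\sqrt s)},
\]
which implies (\ref{eq:heat}).

For the last assertion, let $y=1+|x|/k$. The terms with $s\le\max(4,y^2)$ contribute $O(1/k)$, by $H_s\le1/w$ and the case $j=1$. As $H_s$ is even, $\nabla_1H_s(0)=\frac12\nabla_1\nabla_1H_s(-1)$. Summing the case $j=2$ outwards from the origin thus gives $\nabla_hH_s(x)\ll yk^{-1}s^{-3/2}$, so the other terms also contribute $O(1/k)$.
\end{proof}

\begin{proposition}\label{prop:same}
If $c$ is small enough, then $X_t$ and $Y_t$ have the same receptivity graph for every $t$.
\end{proposition}

\begin{proof}
Put $a_t(i)=Y_t(i)-i$ and $v_t=X_t-Y_t$, so $v_0=0$. We prove by induction that
\begin{equation}\label{eq:osc}
|\nabla_hv_t(x)|<\eta\qquad\text{for all $x$ and all $|h|\le2k$.}
\end{equation}
This implies that the graphs agree at time $t$. Indeed, for $t\ge1$ all distances in $Y_t$ lie in $\frac12\Z$ and so differ from $K$ by at least $\eta$. Hence the graphs agree on pairs with $|i-j|\le2k$. By (\ref{eq:near}) and monotonicity, neither graph has longer edges.

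Assume (\ref{eq:osc}) up to time $t$. For $s\le t$, the number $v_{s+1}(i)$ is then the average of $a_s+v_s$ over $[l_s(i),r_s(i)]$. Thus
\[
v_{s+1}=A(a_s+v_s)+e_s ,
\]
where $e_s$ vanishes outside $\Omega$. We have $e_s\ll m^2/k$, because the two averaging windows differ by $O(m)$ agents and $a_s+v_s$ varies by $O(m)$ on their union. Iterating,
\begin{equation}\label{eq:duh}
v_{t+1}=\sum_{s=0}^tA^se_{t-s}+\sum_{s=1}^{t+1}A^sa_{t+1-s}.
\end{equation}
Fix $x$ and $|h|\le 2k$. It suffices to show that $\nabla_hv_{t+1}(x)\ll m^2/k$, since $m^2/k\le2c^2\eta$.

By Lemma \ref{lem:heat}, the first sum in (\ref{eq:duh}) contributes $\ll(m^2/k)(1+|\Omega|/k)\ll m^2/k$. Each term of the second sum is $O(m^2/k)$, since $a_s\ll m$ and an interval of length $w$ contains only $O(m)$ points of the support of $a_s$. So we may discard the terms with $s\le4$ or $s=t+1$.

For $5\le s\le t$ and $i<j$, let $\eps_{ij}$ be the indicator of $i\sim j$ at time $t-s$, minus the indicator of $j-i\le k$. By (\ref{eq:skel}),
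\[
a_{t+1-s}=\tfrac12\sum_{i<j}\eps_{ij}\big(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}\big).
\]
If $\eps_{ij}\ne0$, then by Proposition \ref{prop:skel}(i) the agents $i,j$ lie in consecutive columns $I_\nu,I_{\nu+1}$ of $\Omega$. Let $q_\nu(s)\ll m^2$ be the sum of the $\eps_{ij}$ over $I_\nu\times I_{\nu+1}$, and put
\[
G_s(\nu)=\nabla_hH_s(x-\nu k),\qquad y_\nu=1+|x/k-\nu| .
\]
Every $i\in I_\nu\subseteq\Omega$ is within $O(m)$ of $\nu k$. By (\ref{eq:heat}), replacing each $\nabla_hH_s(x-i)$ by $G_s(\nu)$ therefore causes a total error
\[
\ll\sum_{|\nu|\le2m+1}m^2\sum_s mk^{-2}(s+y_\nu^2)^{-3/2}\ll m^3k^{-2}\log(2m)\ll m^2/k .
\]
What remains is $\frac12\sum_s\sum_\nu q_\nu(s)\big(G_s(\nu)-G_s(\nu+1)\big)$. A direct estimate would lose a factor of $\log m$, so we regroup it as
\begin{multline*}
\frac12\sum_{\nu\text{ even}}\sum_s q_{\nu-1}(s)\big(G_s(\nu-1)-2G_s(\nu)+G_s(\nu+1)\big)\\
+\frac12\sum_{\nu\text{ even}}\sum_s\big(q_{\nu-1}(s)+q_\nu(s)\big)\big(G_s(\nu)-G_s(\nu+1)\big).
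\end{multline*}
By (\ref{eq:heat}) with $j=3$, the first line is $\ll(m^2/k)\sum_\nu y_\nu^{-2}\ll m^2/k$. In the second line,
\[
q_{\nu-1}(s)+q_\nu(s)=\sum_{i\in I_\nu}D_{t-s}(i),\qquad G_s(\nu)-G_s(\nu+1)\ll k^{-1}(s+y_\nu^2)^{-3/2}.
\]
Cut the range of $s$ into intervals of length $\lceil y_\nu^2\rceil$. On each of them, the sum of $|q_{\nu-1}+q_\nu|$ is $O(m^2+my_\nu^2)$ by Proposition \ref{prop:skel}(ii). So the second line is
\[
\ll\frac1k\sum_{|\nu|\le2m+2}\frac{m^2+my_\nu^2}{y_\nu^3}\ll\frac{m^2+m\log(2m)}k\ll\frac{m^2}k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Part (i) follows at once from Propositions \ref{prop:skel}(i) and \ref{prop:same}.

In part (ii), $Y_t$ takes values in $\frac12\Z$ for all $t\ge0$. Put $P=k$ if $K<k+\frac12$, and $P=-(k+1)$ otherwise. Two agents are neighbours if and only if their distance is $\le k$ in the first case, or $<k+1$ in the second. Write $f_\nu(j)=Y_t(\nu P+j)-\nu P$. In both cases, (\ref{eq:skel}) says that a value $y=f_\nu(j)$ is updated to
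\begin{equation}\label{eq:rule}
y'=\tfrac12(\mu^-+\mu^+),\qquad\mu^-=\min\{i:f_{\nu-1}(i)\ge y\},\quad\mu^+=\max\{i:f_{\nu+1}(i)\le y\}.
\end{equation}
This rule is invariant under the reflection $(\nu,j,y)\mapsto(1-\nu,\,m+1-j,\,m+1-y)$.

For $\nu\ge1$, define the block $B_\nu=[\lfloor\nu/2\rfloor+1,m]$, which is empty for $\nu\ge2m$. Its \emph{target} is its least element if $\nu$ is odd, and $m+\frac12$ if $\nu$ is even. For $\nu\le0$, define blocks and targets by reflection. In particular $B_0=[1,m]$ has target $m$.

We claim that at all times $f_\nu(j)$ lies weakly between $j$ and the target for $j\in B_\nu$, and that $Y_t(i)=i$ for all agents outside the sets $\nu P+B_\nu$. This is true at $t=0$. For the induction step, write an agent as $\nu P+j$ with $|j-\frac{m+1}2|\le|P|/2$. Only the blocks $B_{\nu\pm1}$ then affect (\ref{eq:rule}). By symmetry we may assume $\nu\ge1$. Write $B_\nu=[b,m]$.

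\smallskip
\noindent{\sc Case 1:} $\nu$ is odd. Then $f_{\nu-1}$ and $f_{\nu+1}$ move the points of $[b,m]$ and $[b+1,m]$ respectively upwards, but not beyond $m+\frac12$. If $j\notin B_\nu$ this gives $\mu^\pm=j$. If $j\in B_\nu$ it gives $b\le\mu^-\le\lceil y\rceil$ and $b\le\mu^+\le\lfloor y\rfloor$, so $b\le y'\le y$.

\smallskip
\noindent{\sc Case 2:} $\nu$ is even. Then $f_{\nu-1}$ and $f_{\nu+1}$ move the points of $[b-1,m]$ and $[b,m]$ respectively downwards, within these intervals. If $j\notin B_\nu$ then again $\mu^\pm=j$. If $j\in B_\nu$ then $\lceil y\rceil\le\mu^-\le m+1$ and $\lfloor y\rfloor\le\mu^+\le m$, so $y\le y'\le m+\frac12$.

\smallskip
This proves the claim. It also shows that each agent moves monotonically, so the skeleton is eventually constant. In the final state $y'=y$, which in both cases forces $\mu^-=\lceil y\rceil$ for $j\in B_\nu$.

By hypothesis and monotonicity in time, $f_0(i)\ge i+1$ for $1\le i<m$. For $\nu=1$ and $1<y\le m$ this would give $\mu^-<\lceil y\rceil$. So all of $B_1$ is at its target. Next, if $\nu\ge1$ and all of $B_{\nu-1}$ is at its target, then $\mu^-=b$ in Case 1 and $\mu^-=m+1$ in Case 2, so all of $B_\nu$ is at its target. By reflection, the same implication leads from $B_{\nu+1}$ to $B_\nu$ when $\nu\le0$. Hence every block has collapsed onto its target.

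In the final state, two distinct agents therefore have the same neighbourhood if and only if they lie in the same set $\nu P+B_\nu$. Under (\ref{eq:update}), two agents agree at time $t+1$ if and only if they have the same neighbourhood at time $t$. By Proposition \ref{prop:same}, the clusters with more than one member are eventually the blocks of size at least $2$. These have the sizes stated.
\end{proof}

\section{The case of large flaws}

We now start from $\mathcal F_{m,d}$ and return to the original units. The auxiliary notation of Section 2 is no longer in force. Let $\delta=md$ be the width of the flaw. In the first step, the agents who see the flaw are moved by an amount of order $\delta^2$. When this is much larger than the spacing $d$, they begin to behave like a continuum.

We follow the usual bootstrap from linear to nonlinear instability, as in \cite{GS}. There are two additional difficulties. Rounding errors may double at each step, while the unstable wave grows only by a factor of about $2.06$. Also, the echoes of the flaw emit waves as strong as the original one, and we must rule out cancellation.

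For functions on $\mathbb R$, let
\[
Sf(x)=\frac12\int_{x-1}^{x+1}f,\qquad Jf(x)=f(x)-\frac{f(x-1)+f(x+1)}2,\qquad\mathcal L=J+S .
\]
The operator $\mathcal L$ is the linearisation of the continuum dynamics. Its norm on $L^\infty$ is at most $3$, and its Fourier multiplier is $\lambda(\xi)=1+h(\xi)$, where $h(\xi)=\frac{\sin\xi}\xi-\cos\xi$. Up to a constant factor, $h$ is the growth rate found in \cite{GPY}.

\begin{lemma}\label{lem:lin}
The function $|\lambda|$ attains its maximum $\lambda_*$ only at two points $\pm\xi_*$, where $\xi_*\in(5\pi/6,\pi)$, and $\lambda_*>2.05$. Let $g_t$ be the convolution kernel of $\mathcal L^tS$ and put $\Lambda_t=\lambda_*^t/\sqrt{t+1}$. Then $g_t\ll\Lambda_t$, and $g_t(x)/\Lambda_t\to\kappa\cos(\xi_*x)$ locally uniformly, for some $\kappa>0$.
\end{lemma}

\begin{proof}
For $\xi\ge\pi$ we have $|h|\le\sqrt{1+\pi^{-2}}<1.05$. On $(0,\pi]$ we have $h>0$ and $h''=(2\xi^{-2}-1)h$. So $h$ increases on $[0,\sqrt2]$ and $h''<0$ on $(\sqrt2,\pi]$. Since $h(5\pi/6)>1.05$ and $h'(5\pi/6)>0>h'(\pi)$, the first assertion follows, and the maximum is non-degenerate.

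The kernel of $J^tS$ is $O(2^t)$. The rest of $g_t$ has Fourier transform $(\lambda^t-(1-\cos\xi)^t)\frac{\sin\xi}{\xi}$, which is $O(t\,2.05^t\xi^{-2})$ for $|\xi|\ge\pi$. Thus, uniformly in $x$,
\[
g_t(x)=\frac1\pi\int_0^\pi\lambda(\xi)^t\,\frac{\sin\xi}\xi\cos(\xi x)\,d\xi+o(\Lambda_t),
\]
and Laplace's method completes the proof.
\end{proof}

If $m\ge2$ and $\delta$ is bounded below, then Theorem \ref{thm:large} holds with $t=0$, since $\Delta_0\ge m-1$ and agent $1$ is displaced by $(m-1)d$. The hypothesis of the theorem says that $d/\delta^2\le C^{-2}$. It therefore suffices to prove the conclusion, with absolute constants, for all late terms of any sequence of pairs $(d,m)$ with
\begin{equation}\label{eq:seq}
\delta\to0,\qquad d/\delta^2\to0 .
\end{equation}
From now on $o(1)$ refers to such a sequence.

Say that agent $i$ \emph{owns} the points of $((i-1)d,id]$, and put $u_t(x)=x_t(i)-id$ on this interval. The opinion of the owner of $x$ then lies in $x+u_t(x)+[0,d)$. If $(\alpha,\beta]$ is the set owned by its neighbours at time $t$, then
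\begin{equation}\label{eq:step}
u_{t+1}(x)=\frac{\alpha+\beta}2-x+\frac1{\beta-\alpha}\int_\alpha^\beta u_t+O(d).
\end{equation}
Define a Lipschitz approximation to $u_t$ by $v_0=0$ and $v_{t+1}=Jv_t+Su_t$, and put $z_t=u_t-v_t$. Then $v_{t+1}=\mathcal Lv_t+Sz_t$, so
\begin{equation}\label{eq:v}
v_t=\sum_{s<t}g_{t-1-s}*z_s .
\end{equation}
By induction, $u_t$ and $v_t$ vanish outside $[-t(1+d),\,\delta+t(1+d)]$.

The expected amplitude of the wave is $M_t=\delta^2\Lambda_t$. We have
\begin{equation}\label{eq:M}
\delta^2\le M_t\le M_{t+1}\le3M_t,\qquad M_s\ll2.05^{s-t}M_t\quad(s\le t).
\end{equation}
Given a constant $B\ge1$, let $\rho_t=10B\sum_{s<t}M_s$, which is $O_B(M_t)$. The echoes will be kept inside the zones
\[
Z_{t,\nu}=\nu+[-\rho_t,\,\delta+\rho_t],\qquad Z_t=\bigcup_{\nu\in\Z}Z_{t,\nu}.
\]
Put $\zeta_t=\sup_{x\notin Z_t}|z_t(x)|$.

\begin{proposition}\label{prop:boot}
There is an absolute constant $B$ such that, for every sufficiently small $\eps>0$ and all late terms of (\ref{eq:seq}),
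\[
\|v_t\|_\infty\le BM_t\quad\text{and}\quad\zeta_t\le M_t\qquad\text{whenever }M_t\le\eps .
\]
\end{proposition}

\begin{proof}
Both quantities vanish at $t=0$. Assume the bounds for all $s\le t$, where $M_t\le\eps$ and $\eps$ is small in terms of $B$. The zones at time $s$ are then disjoint, and $|u_s|\le2BM_s$ outside them. Since opinions are ordered,
\begin{equation}\label{eq:zone}
\nu-O_B(M_s)\le x+u_s(x)\le\nu+\delta+O_B(M_s)\qquad\text{for }x\in Z_{s,\nu}.
\end{equation}
Hence the integrals of $|u_s|$ and of $|z_s|$ over any one zone are at most $2\delta^2+O_B(M_s^2)$.

Let $\sigma_s$ be the essential supremum of $|v_s'|$ outside $Z_s$. Almost everywhere,
\[
v_{s+1}'(x)=Jv_s'(x)+\tfrac12\big(u_s(x+1)-u_s(x-1)\big).
\]
The sets $Z_s$ are increasing and $1$-periodic, so $\sigma_{s+1}\le2\sigma_s+2BM_s$. By (\ref{eq:M}), $\sigma_t\ll_BM_t$.

Now let $x\notin Z_{t+1}$. The intervals of radius $10BM_t$ about $x\pm1$ miss $Z_t$. For $y$ in one of them, the opinion of the owner of $y$ minus that of the owner of $x$ equals $y-x+v_t(x\pm1)-u_t(x)$, up to an error of at most
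\[
E=\zeta_t+10BM_t\sigma_t+d .
\]
Both $E$ and $|u_t(x)-v_t(x\pm1)|$ are at most $3BM_t$. So $\alpha$ and $\beta$ lie in these intervals, and
\begin{equation}\label{eq:ends}
\big|\alpha-\big(x-1+u_t(x)-v_t(x-1)\big)\big|\le E,\qquad\big|\beta-\big(x+1+u_t(x)-v_t(x+1)\big)\big|\le E .
\end{equation}
We have $u_t\ll_BM_t$ on both intervals, and $\int_{x-1}^{x+1}|u_t|\ll_BM_t$. The average in (\ref{eq:step}) is thus $Su_t(x)+O_B(M_t^2)$. Inserting (\ref{eq:ends}) into (\ref{eq:step}) gives $|z_{t+1}(x)-z_t(x)|\le\zeta_t+O_B(d+M_t^2)$. Hence $\zeta_{t+1}\le2\zeta_t+O_B(d+M_t^2)$. The same holds at earlier times, so
\begin{equation}\label{eq:zeta}
\zeta_s\ll_B2^sd+M_s^2\qquad(s\le t+1).
\end{equation}
In particular $\zeta_{t+1}\le(o(1)+O_B(\eps))M_{t+1}\le M_{t+1}$.

It remains to bound $v_{t+1}$. For $s\le t$, the integral of $|z_s|$ over any unit interval is at most $4\delta^2+O_B(2^sd+M_s^2)$. To bound $g_n*z_s=\mathcal L^nSz_s$, we may multiply this quantity by $3^n$. Alternatively, by Lemma \ref{lem:lin} and the size of the support of $z_s$, we may multiply it by $O((s+1)\Lambda_n)$. Taking the smaller factor and using (\ref{eq:M}), we get
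\begin{equation}\label{eq:term}
\frac{\|g_{t-s}*z_s\|_\infty}{M_{t+1}}\le O\Big(\frac{s+1}{2^s}\Big)+O_B\Big(\frac d{\delta^2}(s+1)\Big(\frac2{2.05}\Big)^{s}\Big)+O_B\Big(\eps\Big(\frac34\Big)^{t-s}\Big).
\end{equation}
By (\ref{eq:v}), $\|v_{t+1}\|_\infty/M_{t+1}\le C_1+o(1)+O_B(\eps)$, where $C_1$ does not depend on $B$. Take $B=C_1+1$.
\end{proof}

From now on $B$ is fixed, and the estimates in the last proof are available whenever $M_t\le\eps$. The strength of the echo in zone $\nu$ at time $s$ is
\[
b_{s,\nu}=\frac2{\delta^2}\int_{Z_{s,\nu}}z_s .
\]

\begin{lemma}\label{lem:sign}
We have $b_{0,0}=1+o(1)$. For fixed $s$ and late terms of (\ref{eq:seq}), $b_{s,\nu}=0$ if $|\nu|>s$, and otherwise
\[
-o(1)\le(-1)^\nu b_{s,\nu}\le1+o(1).
\]
\end{lemma}

\begin{proof}
The first assertion holds because $\int u_0=d^2m(m-1)/2$ and $m\to\infty$. The second follows from the bound on the supports. For fixed $s$, both $M_s$ and $v_s$ are $O_s(\delta^2)$, so integrating (\ref{eq:zone}) gives $|b_{s,\nu}|\le1+o(1)$.

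For the lower bound, we show by induction that there is $\gamma_s=O_s(\delta^2)$ with $(-1)^\nu u_s\ge-\gamma_s$ on $[\nu-\frac12,\nu+\frac12]$ for all $\nu$. This is clear for $s=0$, and it is clear outside the zones for every $s$. Let $x\in Z_{s+1,\nu}$ with $\nu$ even, the odd case being symmetric. Then $u_s(x)\ge-\gamma_s$, while $u_s\le\gamma_s$ within $\frac14$ of $x\pm1$. Hence
\[
\alpha\ge x-1-2\gamma_s-d,\qquad\beta\ge x+1-2\gamma_s-d .
\]
Since $\|u_s\|_\infty=o(1)$, we have $\beta-\alpha=2+o(1)$, and the average in (\ref{eq:step}) is $O_s(\delta^2)$. Thus $u_{s+1}(x)\ge-O_s(\delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Let $T$ be the last time with $M_T\le\eps$. Then $M_T>\eps/3$, $T\to\infty$ and $T\ll\log(1/d)$. For fixed $s$, (\ref{eq:zeta}) shows that $z_s=o(\delta^2)$ outside the zones. So Lemma \ref{lem:lin} gives, uniformly for $|x|\le2$,
\[
\frac{(g_{T-1-s}*z_s)(x)}{M_T}=\frac\kappa{2\lambda_*^{s+1}}\sum_{|\nu|\le s}b_{s,\nu}\cos\big(\xi_*(x-\nu)\big)+o(1).
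\]
Choose $s_0\ge1$ with $s_02^{-s_0}\le\eps$, and bound the terms of (\ref{eq:v}) with $s>s_0$ by (\ref{eq:term}). We obtain
\begin{equation}\label{eq:wave}
\frac{v_T(x)+v_T(-x)}{M_T}=\frac{\kappa\Gamma}{\lambda_*}\cos(\xi_*x)+O(\eps)+o(1),\qquad\Gamma=\sum_{s\le s_0}\lambda_*^{-s}\sum_{|\nu|\le s}b_{s,\nu}\cos(\xi_*\nu).
\end{equation}
Now $\cos(\xi_*\nu)=(-1)^\nu\cos((\pi-\xi_*)\nu)$ and $0<\pi-\xi_*<\pi/6$. By Lemma \ref{lem:sign}, each echo with $|\nu|\le3$ therefore contributes at least $-o(1)$ to $\Gamma$. The others arrive too late to cancel the term $s=0$:
\[
\Gamma\ge1-\sum_{s\ge4}2(s-3)2^{-s}-o(1)=\tfrac12-o(1).
\]

For small $\eps$, the points $x=\pm\frac14$ lie outside $Z_{T+1}$. There (\ref{eq:ends}) and (\ref{eq:zeta}) give
\[
u_T(x)=v_T(x)+(O(\eps)+o(1))M_T,\qquad\frac{\alpha+\beta}2-x=Jv_T(x)+(O(\eps)+o(1))M_T .
\]
The operator $J$ commutes with reflection and multiplies $\cos(\xi_*x)$ by $1-\cos\xi_*>1$. Also $\cos(\xi_*/4)>\frac12$. Fix $\eps$ to be a sufficiently small absolute constant. By (\ref{eq:wave}), each of the two displayed quantities then exceeds a positive absolute constant at one of the points $\pm\frac14$. The first is the displacement of an opinion. The second is at most $d\Delta_T+O(d)$. This proves the theorem.
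\end{proof}

The argument stops when the wave reaches a small fixed amplitude. Its wavelength $2\pi/\xi_*$ exceeds $2$, which suggests that it goes on to tear the configuration apart. The corresponding statement for an end, in place of a flaw, was left open in \cite{HW}.

\begin{question}
Is there an absolute constant $C$ such that the receptivity graph of $\mathcal F_{m,d}$ eventually disconnects whenever $m\ge C/\sqrt d$\,?
\end{question}

By Theorem \ref{thm:small}, if $\eta$ is bounded below and $d$ is small, then a lone agent who moves by a small multiple of $\sqrt d$ does only local damage. Theorem \ref{thm:large} does not supply a converse for this particular flaw.

\begin{question}
Can a single agent cause damage of order $1/d$ by changing its opinion by $O(\sqrt d)$\,?
\end{question}

Finally, Remark \ref{rem:eta} shows that integer values of $1/d$ really are exceptional. At odd multiples of $1/2$ we lose the second family of barriers and the margin needed in Proposition \ref{prop:same}, but Lemma \ref{lem:barrier} survives.

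\begin{question}
If $1/d=k+\frac12$, does $\Delta_t=O(m)$ still hold at all times, for every flaw of size $m\le c\sqrt k$\,?
\end{question}

\end{document}
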